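# MINIMUM TIME PROBLEM WITH IMPULSIVE CONTROLS IN AN ARBITRARY CLOSED SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum time function $T$ of a nonlinear system that depends on an ordinary control $v$ and is affine in the derivative of an impulsive control $u$, with a bound on the variation of $u$. The vector fields are locally Lipschitz and have linear growth. The target and the set $U$ where $u$ is constrained are arbitrary closed sets. We characterize the lower semicontinuous envelope of $T$, taken with respect to the geodesic distance of $U$: its Kruzkov transform is the unique bounded, lower semicontinuous solution of a pair of intrinsic Hamilton–Jacobi inequalities. Under a convexity assumption on the dynamics, the envelope is $T$ itself and the inequalities take an explicit form. No pointwise condition on Euclidean subdifferentials gives such a result for every $U$. Finally, we consider the Euclidean boundary value problem that Motta studied for convex $U$ under a transversality condition on the target. We determine exactly the sets $U$ for which it characterizes the envelope of $T$ for all dynamics and all closed targets.

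## 1. Introduction

Let $U\subset\mathbb R^m$ and $\mathcal S\subset\mathbb R^n\times U$ be closed sets and let $V\subset\mathbb R^q$ be compact. We are concerned with the least time in which the pair $(x,u)$ can be steered to $\mathcal S$, subject to

$$\dot x=f(x,u,v)+\sum_{i=1}^m g_i(x,u,v)\,\dot u_i,\qquad (x,u)(0)=(\bar x_0,\bar u_0),\tag{1}$$

$$u(t)\in U,\qquad v(t)\in V,\qquad \operatorname{Var}(u)\le K.\tag{2}$$

Since $\dot u$ is unbounded, the problem is posed in the space-time setting of [6], [22]. There a jump of $u$ is a curve in $U$, travelled in zero time, whose length is charged to $K$. Let $T(\bar x_0,\bar u_0,K)$ be the resulting minimum time.

Motta [20, Thms. 5.1, 5.2] proved that $\mathcal V:=1-e^{-T}$ is the unique bounded, lower semicontinuous (l.s.c.) solution of a Hamilton–Jacobi boundary value problem, recalled as (21) below. Her theorem needs no controllability, but it assumes that:

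- $U$ is convex;
- the velocity sets are convex (hypothesis (H1) in Section 2);
- $\mathcal S$ has compact boundary and is *transversal*, that is, the points of $\mathcal S$ with $u$ in the relative interior of $U$ are dense in $\mathcal S$.

The second assumption forces the $g_i$ to be independent of $v$ outside the target (Remark 2). It is observed in [20] that one can drop it by passing to the convexified problem. For nonconvex $U$, however, convexification can turn an infinite minimum time into zero on a whole open set (Example 2).

In this paper we remove all three assumptions. Section 2 introduces the geodesic distance $d$ of $U$ and the corresponding l.s.c. envelope $\mathcal V_*$ of $\mathcal V$, which equals $\mathcal V$ under (H1).

In Section 3 we prove the main result, Theorems 3.2 and 3.3. For locally Lipschitz vector fields with linear growth, and for *every* closed $U$ and *every* closed $\mathcal S$, the function $\mathcal V_*$ is the unique bounded, intrinsically l.s.c. solution of two Hamilton–Jacobi inequalities with zero datum on the target. The set $U$ may have cusps or infinitely many branches, may be fractal, and need not be locally compact for $d$. The inequalities are obtained by replacing the linear form $p_u\cdot u$ in the definition of the subdifferential with a $d$-Lipschitz function. Some change in the notion of solution is unavoidable (Example 1). Under (H1), the usual supersolution condition suffices, together with one explicit family of tests built from $d$ (Theorem 3.4).

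In Section 4 we return to the boundary value problem of [20], with its original notion of solution. Let $D$ be the relative interior of $U$. Theorem 4.1 shows that this problem characterizes $\mathcal V_*$ for all dynamics and closed targets *if and only if* $D$ is dense in $U$, curves in $U$ give no shortcuts between points of $D$, and $d$ induces the Euclidean topology. Convex sets and sets with continuous boundary have these properties. In particular, the hypotheses of [20] on the target, other than closedness, are superfluous.

We now comment on the closest literature. Semicontinuous solutions, tested from below in both inequalities, are due to Barron and Jensen [5] and Frankowska [9]. Under state constraints, uniqueness is usually derived from pointing conditions [23], [10], or from convexity of the constraint [13]. Beyond these, the most general characterizations by subdifferential inequalities that we know of are those of Hermosilla and Zidani [15] and of Hermosilla, Wolenski and Zidani [14]; the latter includes the minimum time problem. They require a stratification of the constraint into manifolds, with conditions on the dynamics along the strata. Our dynamics are more special, because the constrained variable is directly controlled, but the constraint has no structure at all. General closed constraints can also be handled through an auxiliary unconstrained problem [1], which describes the epigraph of the value function instead of giving an equation for it. See [17] for a level set approach to impulsive minimum time. In impulsive control, nonconvex sets $U$ have been considered under the Whitney property $d(u,u')\le C|u-u'|$ [3]. Much of the later work concerns infimum gaps, for instance [21], [19], and we do not address these.

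Several of our tools come from elsewhere. The use of the variation as a state variable, and the splitting of the Hamiltonian, are in [22]. Local slopes, distance functions as tests, and the use of Ekeland's principle are borrowed from the theory of metric viscosity solutions [2], [11]; see also [12], and [18] for the passage to the intrinsic distance. Nonsmooth test functions are also standard on networks [16]. The metric results just cited treat Hamiltonians that depend on the length of the gradient, whereas here the direction of motion in $U$ matters and the solution is discontinuous. The sufficiency part of Theorem 4.1 follows the scheme of approximation by interior trajectories of [10], [20].

### 1.1. Notation and preliminaries

We set $\mathbb R_+:=[0,+\infty[$ and

$$Z:=\mathbb R^n\times U\times\mathbb R_+,\qquad \Sigma:=\mathcal S\times\mathbb R_+ .$$

Points of $Z$ are written $z=(x,u,k)$, where $k$ is the available variation. The vector space parallel to the affine hull $\operatorname{aff}(U)$ is $\operatorname{vec}(U)$, and $P$ is the orthogonal projection onto it. The set $D$, possibly empty, is the interior of $U$ relative to $\operatorname{aff}(U)$. The characteristic function of a set $E$ is $\chi_E$. For $W:Z\to\mathbb R$, the Euclidean subdifferential $D^-W(z)$ consists of the $p=(p_x,p_u,p_k)$ such that

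$$W(z')\ge W(z)+p\cdot(z'-z)-o(|z'-z|)\qquad\text{as } Z\ni z'\to z .$$

We use Filippov's selection lemma, the compactness of trajectories of convex-valued differential inclusions, and the Filippov–Ważewski relaxation theorem, all without state constraints [4].

We also use the following monotonicity theorems [7, Ch. 4, Sect. 6]. Let $\mathcal F$ be a locally Lipschitz set-valued map on $\mathbb R^N$ with nonempty, compact, convex values and linear growth. Let $\Omega$ be open and let $\Psi:\mathbb R^N\to\,]-\infty,+\infty]$ be l.s.c.

**(M1)** Suppose that $\min_{y'\in\mathcal F(y)}\pi\cdot y'\le0$ for every $y\in\Omega$ and every proximal subgradient $\pi$ of $\Psi$ at $y$. Then from every point of $\Omega$ starts a trajectory $y(\cdot)$ of $\mathcal F$, defined on $\mathbb R_+$, with $\Psi(y(s))\le\Psi(y(0))$ as long as $y([0,s])\subset\Omega$.

**(M2)** If the same condition holds with $\max$ in place of $\min$, then $\Psi$ is nonincreasing along every trajectory contained in $\Omega$.

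## 2. The impulsive minimum time problem

Let $G$ be the matrix with columns $g_1,\dots,g_m$. The following hypothesis is in force throughout.

**(H0)** The sets $U\neq\emptyset$ and $\mathcal S\subset\mathbb R^n\times U$ are closed, and $V\ne\emptyset$ is compact. The maps $f,G$ are continuous on $\mathbb R^n\times\mathbb R^m\times V$ and locally Lipschitz in $(x,u)$, uniformly in $v$. Moreover, $|f|+|G|\le M(1+|(x,u)|)$.

Data given only for $u\in U$ can be extended with these properties, by McShane's formula, a partition of unity and a truncation.

### 2.1. The geodesic distance

For $u,u'\in U$, let $d(u,u')\in[0,+\infty]$ be the infimum of the lengths of the curves in $U$ joining $u$ to $u'$. Clearly $d(u,u')\ge|u-u'|$. By the Ascoli–Arzelà theorem, $d$ is l.s.c. on $U\times U$, and a finite distance is attained by a curve, called a *geodesic*. Consequently each set $\{u: d(u,u_0)<+\infty\}$ is complete for $d$. We put

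$$\rho(z,z'):=|x-x'|+d(u,u')+|k-k'|.$$

The term l.s.c. refers to the Euclidean topology, and $\rho$-l.s.c. to the topology of $\rho$. Every l.s.c. function is $\rho$-l.s.c.

**Lemma 2.1.** *Let $Y\subset\mathbb R^N$ be closed, let $(y_0,u_0)\in Y\times U$ and set $U_0:=\{u:d(u,u_0)<+\infty\}$. Let $J:Y\times U_0\to\mathbb R$ be bounded below and lower semicontinuous when $U_0$ carries the distance $d$. Assume that the sublevel sets of $J$ have bounded projections on $Y$. Then for every $\varepsilon>0$ there is a point $(\bar y,\bar u)$ with $J(\bar y,\bar u)\le J(y_0,u_0)$ which minimizes $J(y,u)+\varepsilon d(u,\bar u)$.*

*Proof.* By compactness, $u\mapsto\min_{y\in Y}J(y,u)$ is well defined and lower semicontinuous on the complete space $(U_0,d)$. Apply Ekeland's principle [8] to this function to get $\bar u$, and let $\bar y$ minimize $J(\cdot,\bar u)$. ∎

### 2.2. Space-time processes

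**Definition 2.2 (Process).** A *process* on $[0,S]$, $S\ge0$, consists of Lipschitz maps $\zeta=(\xi,\varphi,k):[0,S]\to\mathbb R^n\times U\times\mathbb R$ and $\varphi_0:[0,S]\to\mathbb R$, and of a measurable map $\psi:[0,S]\to V$, such that $\varphi_0(0)=0$ and, a.e.,

$$\varphi_0'\ge0,\qquad \xi'=f(\xi,\varphi,\psi)\varphi_0'+G(\xi,\varphi,\psi)\varphi',\qquad k'=-|\varphi'|.\tag{3}$$

Its *duration* is $\varphi_0(S)$ and its *variation* is $k(0)-k(S)$. It is *admissible* if $k(S)\ge0$, that is, if $\zeta$ takes values in $Z$.

System (3) is rate independent, so every process can be reparametrized to satisfy $\varphi_0'+|\varphi'|=1$ a.e. We then call it *normalized*. For $z\in Z$ we define

$$T(z):=\inf\{\varphi_0(S):\ \zeta(0)=z,\ \zeta(S)\in\Sigma\},\qquad T_*(z):=\lim_{\varepsilon\to0^+}\ \inf_{z'\in Z,\ \rho(z,z')\le\varepsilon}T(z'),$$

and $\mathcal V:=1-e^{-T}$, $\mathcal V_*:=1-e^{-T_*}$. For convex $U$, $T$ is the function of [20, (54)–(57)]. All four functions are nonincreasing in $k$ and vanish on $\Sigma$.

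**Remark 1.** The function $T_*$ is also the $\rho$-l.s.c. envelope of the minimum time over absolutely continuous controls in (1), (2). Indeed, replace $\varphi_0(s)$ by $\varphi_0(s)+\varepsilon s$ and solve (3) backward from the same final point. This gives an absolutely continuous control, and the initial point and the duration converge as $\varepsilon\to0$.

**Lemma 2.3.** *For every $R>0$ there is $C_R$ with the following properties.*

(i) *Let $|(x,u)|\le R$, $\ell:=d(u,a)\le1$ and $v\in V$. There is $x'$ with*
$$|x'-x-G(x,u,v)(a-u)|\le C_R\ell^2$$
*such that, for every $k$, processes of duration zero lead from $(x,u,k)$ to $(x',a,k-\ell)$ and from $(x',a,k+\ell)$ to $(x,u,k)$.*

(ii) *Let a process have duration and variation at most $R$, and let $|(\xi,\varphi)(s)|\le R$ for some $s$. Then $|(\xi,\varphi)|\le C_R$ on $[0,S]$. If $\rho(z',\zeta(S))\le1$, there is a process with the same duration which ends at $z'$ and starts at a point $z''$ with $\rho(z'',\zeta(0))\le C_R\,\rho(z',\zeta(S))$.*

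*Proof.* (i) Take $\varphi_0\equiv0$, $\psi\equiv v$ and a geodesic $\varphi$ from $u$ to $a$. Along the solution issuing from $x$, the matrix $G$ differs from $G(x,u,v)$ by $O(\ell)$, which gives the estimate. Reversing $(\xi,\varphi)$ gives the second process.

(ii) The bound follows from Gronwall's lemma. Prolong the process by a geodesic from $\varphi(S)$ to $u'$, travelled in zero time. This moves the final point by $O(d(\varphi(S),u'))$. Now solve (3) backward from $z'$ with the prolonged controls, and apply Gronwall's lemma again. ∎

**Proposition 2.4.** *The function $W=\mathcal V_*$ satisfies*

$$W(\zeta(0))\le1-e^{-\varphi_0(S)}\big(1-W(\zeta(S))\big)\quad\text{for every admissible process.}\tag{4}$$

*Proof.* By concatenation, (4) holds for $\mathcal V$. Choose $z_j\in Z$ with $\rho(z_j,\zeta(S))\to0$ and $\mathcal V(z_j)\to\mathcal V_*(\zeta(S))$. Lemma 2.3(ii) gives admissible processes of duration $\varphi_0(S)$ which end at $z_j$ and whose initial points $\rho$-converge to $\zeta(0)$. Write (4) for $\mathcal V$ along them and pass to the limit. ∎

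### 2.3. Relaxed processes and the convexity hypothesis

Set

$$\mathcal F(x,u):=\operatorname{co}\big\{\big(f(x,u,v)w_0+G(x,u,v)w,\ w,\ w_0-1,\ w_0\big):\ v\in V,\ w_0\ge0,\ w\in\operatorname{vec}(U),\ w_0+|w|\le1\big\}.$$

A *relaxed process* is a solution of $(\xi,\varphi,k,\varphi_0)'\in\mathcal F(\xi,\varphi)$ with $\varphi_0(0)=0$ and $\zeta(s)\in Z$ for all $s$. Every normalized admissible process is of this kind. The convexity hypothesis of [20] reads as follows.

**(H1)** For every $(x,u)\in(\mathbb R^n\times U)\setminus\mathcal S$, the following set is convex:
$$\{(f(x,u,v)w_0+G(x,u,v)w,\,w_0,\,w):\ v\in V,\ w_0\ge0,\ w\in\mathbb R^m,\ w_0+|w|\le1\}.$$

**Remark 2.** Under (H1), outside $\mathcal S$ the set $f(x,u,V)$ is convex and $G$ does not depend on $v$. For the first claim take $w_0=1$. For the second, note that the midpoint of $(G(x,u,v_1)w,0,w)$ and $(-G(x,u,v_2)w,0,-w)$ belongs to the above set only if it is zero.

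**Proposition 2.5.** *Assume (H0), (H1). If a relaxed process leads from $z$ to $\Sigma$, then $T(z)\le\varphi_0(S)$. Moreover, $T$ is l.s.c., so that $\mathcal V_*=\mathcal V$.*

*Proof.* Stop the relaxed process when it first meets $\Sigma$. By Remark 2 and Filippov's lemma, $\xi$ solves its equation in (3) for some measurable $\psi$. Since $k'\le-|\varphi'|$, replacing $k$ by $k(0)-\int_0^s|\varphi'|$ gives an admissible process.

Let now $z_j\to z$ and $T(z_j)\to t<+\infty$. Normalized, almost optimal processes from $z_j$ are defined on intervals of bounded length. By compactness, a subsequence converges to a relaxed process of duration $t$ from $z$ to $\Sigma$. Hence $T(z)\le t$. ∎

## 3. The intrinsic boundary value problem

We begin with two examples which show what fails for a general set $U$. The first shows that Euclidean subdifferentials carry too little information.

**Example 1.** Let $n=1$, $f\equiv0$, $G\equiv0$ and $\mathcal S=\{(0,0)\}$. Let $U=\Gamma_1\cup\Gamma_2\subset\mathbb R^2$, where $\Gamma_1=[0,1]\times\{0\}$ and $\Gamma_2=\{(s,s^2):s\in[0,1]\}$. Then $\mathcal V=1-\chi_Q$ with $Q=\{x=0,\ k\ge d(u,0)\}$. Put $Q_1:=\{z\in Q:u\in\Gamma_1\}$ and $W:=1-\chi_{Q_1}$.

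At each $z\in Q_1$ the sets $Q$ and $Q_1$ have the same contingent cone, so $W(z)=\mathcal V(z)$ and $D^-W(z)=D^-\mathcal V(z)$. Near a point $z=(x,u,k)\notin Q_1$ we have $W\equiv1$, and the same is true of the value function for the target $\{(x+1,0)\}$.

Now consider any pointwise condition on $(z,W(z),D^-W(z))$. It may depend on $U$, on the dynamics, and on whether $z\in\Sigma$. If the value functions of all closed targets satisfy it, then so does the l.s.c. function $W\ne\mathcal V$.

The second example shows that, without (H1), convexification leads to a different problem.

**Example 2.** Let $U$ be the unit circle of $\mathbb R^2$. Take $n=1$, $V=[-1,1]$, $f\equiv0$, $G(x,u,v)w=v\,(u\cdot w)$ and $\mathcal S=\{0\}\times U$. Along every process $\varphi\cdot\varphi'=0$, so $T=T_*=+\infty$ for $x\ne0$. On the other hand, averaging the controls $(w,v)=(u,-\operatorname{sgn}x)$ and $(-u,\operatorname{sgn}x)$ gives
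$$\xi'=-\operatorname{sgn}x,\qquad \varphi'=0,\qquad k'=-1,\qquad \varphi_0'=0.$$
Thus the relaxed minimum time is zero whenever $k\ge|x|$.

### 3.1. Boundary value problem and uniqueness

The Hamiltonian of [20] can be written as

$$H(z,r,p):=\max\Big\{H_1(z,r,p_x),\ p_k+\max_{v\in V}\big|P\big(p_u+G(x,u,v)^{\top}p_x\big)\big|\Big\},$$

where

$$H_1(z,r,p_x):=r-1+\max_{v\in V}\{-p_x\cdot f(x,u,v)\}.$$

An inequality for $H$ holds at $z$ *in the viscosity sense* if it holds with $r=W(z)$ for every $p\in D^-W(z)$.

**Definition 3.1 (Intrinsic subdifferential).** Let $W:Z\to\mathbb R$ and $z\in Z$. The set $\partial W(z)$ consists of the triples $(p_x,\theta,p_k)$, with $\theta$ a real function defined and $d$-Lipschitz on a $d$-neighborhood of $u$, such that

$$W(z')\ge W(z)+p_x\cdot(x'-x)+\theta(u')-\theta(u)+p_k(k'-k)-o(\rho(z,z'))\tag{5}$$

as $z'\in Z$, $\rho(z,z')\to0$.

Given $z$, $p_x$ and $\theta$, consider the difference quotients

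$$q(u',u''):=\max_{v\in V}\frac{\big[\theta(u'')-\theta(u')+p_x\cdot G(x,u,v)(u''-u')\big]^+}{d(u',u'')},\qquad q(u',u'):=0,$$

and the slopes

$$\sigma^\flat:=\limsup_{u''\to u}q(u,u''),\qquad \sigma^\sharp:=\limsup_{u',u''\to u}q(u',u'').$$

The limits are taken for $d$, and both slopes are zero if $u$ is $d$-isolated. The lower and upper Hamiltonians at $(z,r,p_x,\theta,p_k)$ are

$$H^\flat:=\max\{H_1(z,r,p_x),\ p_k+\sigma^\flat\},\qquad H^\sharp:=\max\{H_1(z,r,p_x),\ p_k+\sigma^\sharp\}.$$

These notions extend the Euclidean ones. If $p\in D^-W(z)$ and $\theta(u')=p_u\cdot u'$, then $(p_x,\theta,p_k)\in\partial W(z)$. Since $d\ge|\cdot|$, with equality near every point of $D$, for this triple we have

$$H^\flat\le H^\sharp\le H,\qquad\text{with equalities if }u\in D.\tag{6}$$

The *intrinsic boundary value problem* is

$$\begin{cases}H^\sharp(z,W(z),p_x,\theta,p_k)\ge0&\forall z\in Z\setminus\Sigma,\ \ \forall(p_x,\theta,p_k)\in\partial W(z),\\ H^\flat(z,W(z),p_x,\theta,p_k)\le0&\forall z\in Z,\ \ \forall(p_x,\theta,p_k)\in\partial W(z),\\ W=0&\text{on }\Sigma.\end{cases}\tag{7}$$

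The next three theorems are proved in Subsection 3.2.

**Theorem 3.2 (Boundary value problem).** *Assume (H0). Then $\mathcal V_*$ solves (7).*

**Theorem 3.3 (Uniqueness).** *Assume (H0). Then $\mathcal V_*$ is the only bounded, $\rho$-l.s.c. solution of (7).*

The proof of uniqueness uses only a small part of the second inequality in (7), namely the following condition, in which no slopes appear.

**(B)** Let $z\in Z$ and $(p_x,\theta,p_k)\in\partial W(z)$, where
$$\theta(u')=p_u\cdot u'-\lambda\,d(u',a)-\varepsilon\,d(u',u)$$
for some $p_u\in\mathbb R^m$, $\lambda\in\mathbb R$, $\varepsilon\ge0$ and $a\in U$ with $d(u,a)<+\infty$. Then $H_1(z,W(z),p_x)\le0$ and, if $a\ne u$,

$$p_k+\lambda-\varepsilon\le\min_{v\in V}|p_u+G(x,u,v)^\top p_x|.\tag{8}$$

To see that $H^\flat\le0$ implies (B), let $\gamma$ be a unit speed geodesic from $u$ to $a$. Then $d(\gamma(s),u)=s$ and $d(\gamma(s),a)=d(u,a)-s$. Hence $q(u,\gamma(s))\ge\lambda-\varepsilon-|p_u+G(x,u,v)^\top p_x|$ for every $v$, and (8) follows from $p_k+\sigma^\flat\le0$.

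**Theorem 3.4 (Explicit form).** *Assume (H0), (H1). Then $\mathcal V$ is the only bounded, l.s.c. function on $Z$ which vanishes on $\Sigma$, satisfies $H\ge0$ on $Z\setminus\Sigma$ in the viscosity sense, and satisfies (B).*

### 3.2. Proofs of Theorems 3.2, 3.3 and 3.4

*Proof of Theorem 3.2.* We know that $\mathcal V_*=0$ on $\Sigma$. Fix $z\in Z$ and $(p_x,\theta,p_k)\in\partial\mathcal V_*(z)$, and put $r:=\mathcal V_*(z)$.

*Step 1: $H^\flat\le0$.* Apply (4) to the process on $[0,h]$ with $\varphi\equiv u$, $\varphi_0(s)=s$, $\psi\equiv v$ which ends at $z$. By (5),
$$-h\,p_x\cdot f(x,u,v)\le h(1-r)+o(h).$$
Thus $H_1\le0$. Next, apply (4) to the second process of Lemma 2.3(i), with $a=u''$. By (5), uniformly in $v$,
$$p_x\cdot G(x,u,v)(u''-u)+\theta(u'')-\theta(u)+p_k\,d(u,u'')\le o(d(u,u'')).$$
Monotonicity in $k$ gives $p_k\le0$, and therefore $p_k+\sigma^\flat\le0$.

*Step 2: $H^\sharp\ge0$ for $z\notin\Sigma$.* If $r=1$, then $\mathcal V_*$ is maximal at $z$, so $p_x=0$ and $H_1=0$.

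Let $r<1$. Choose $z_j$ with $\rho(z_j,z)\to0$ and $\mathcal V(z_j)\to r$. Choose normalized processes from $z_j$ to $\Sigma$ with duration at most $T(z_j)+1/j$. Since $\mathcal S$ is closed, for large $j$ they are defined on a common interval $[0,h_0]$, $h_0>0$, where $\rho(\zeta_j(s),z_j)\le Cs$.

Fix $\varepsilon>0$ and then a sufficiently small $h\in\,]0,h_0]$. Below, $o(1)$ refers to $j\to\infty$. From $T(\zeta_j(h))\le T(z_j)+1/j-\varphi_{0j}(h)$ we get
$$\mathcal V_*(\zeta_j(h))\le r-(1-r)\varphi_{0j}(h)+o(1).$$
Combine this with (5) and freeze $f,G$ at $(x,u)$. We obtain

$$\int_0^h\Big[\big(1-r+p_x\cdot f(x,u,\psi_j)\big)\varphi_{0j}'+(\theta\circ\varphi_j)'+p_x\cdot G(x,u,\psi_j)\varphi_j'-p_k|\varphi_j'|\Big]ds\le2\varepsilon h+o(1).\tag{9}$$

For $h$ small and $j$ large we have $q(\varphi_j(s'),\varphi_j(s))\le\sigma^\sharp+\varepsilon$ whenever $0\le s<s'\le h$. Since $d(\varphi_j(s'),\varphi_j(s))\le\int_s^{s'}|\varphi_j'|$, letting $s'\to s$ yields
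$$(\theta\circ\varphi_j)'+p_x\cdot G(x,u,\psi_j)\varphi_j'\ge-(\sigma^\sharp+\varepsilon)|\varphi_j'|\quad\text{a.e.}$$
Hence the integrand in (9) is at least $-(H^\sharp+\varepsilon)$. It follows that $H^\sharp\ge-3\varepsilon$, and $\varepsilon$ is arbitrary. ∎

Uniqueness rests on two comparison results, whose proofs are given at the end of the section.

**Proposition 3.5.** *Let $W$ be bounded and $\rho$-l.s.c. If $W\ge0$ on $\Sigma$ and $W$ satisfies the first inequality in (7), then $W\ge\mathcal V_*$.*

**Proposition 3.6.** *Let $W$ be bounded and $\rho$-l.s.c. If $W$ satisfies (B), then it satisfies (4).*

*Proof of Theorem 3.3.* Let $W$ be a bounded, $\rho$-l.s.c. solution. Proposition 3.5 gives $W\ge\mathcal V_*$. Since $W$ satisfies (B) and vanishes on $\Sigma$, Proposition 3.6 gives $W\le\mathcal V$. As $W$ is $\rho$-l.s.c., we conclude that $W\le\mathcal V_*$. ∎

For Theorem 3.4, and for Section 4, we record a standard consequence of (M1) and (M2). Set $Z^\circ:=\mathbb R^n\times D\times\,]0,+\infty[$.

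**Lemma 3.7.** *Let $W:Z\to\mathbb R$ be bounded and l.s.c.*

(i) *Assume that $W=0$ on $\Sigma$ and that $H\ge0$ on $Z\setminus\Sigma$ in the viscosity sense. If $W(z)<1$, there is a relaxed process from $z$ to $\Sigma$ with $1-e^{-\varphi_0(S)}\le W(z)$.*

(ii) *Assume that $H\le0$ on $Z^\circ$ in the viscosity sense. Then the inequality in (4) holds for every process contained in $Z^\circ$.*

*Proof.* On $\mathbb R^n\times\operatorname{aff}(U)\times\mathbb R^2$, define $\Psi(z,t):=1-e^{-t}(1-W(z))$ for $z\in Z$, and $\Psi:=+\infty$ elsewhere. Every proximal subgradient of $\Psi$ at $(z,t)$ has the form $\pi=e^{-t}(p,1-W(z))$ with $p\in D^-W(z)$. Moreover,
$$\min_{y'\in\mathcal F(x,u)}\pi\cdot y'=-e^{-t}H(z,W(z),p).$$
Thus (ii) follows from (M2) applied to $-\mathcal F$ on $Z^\circ\times\mathbb R$.

For (i) we may assume $z\notin\Sigma$. Apply (M1) on the complement of $\Sigma\times\mathbb R$. We get a trajectory from $(z,0)$ which satisfies $\Psi(\zeta(s),\varphi_0(s))\le W(z)$, and hence stays in $Z$, until it meets $\Sigma$. If it never met $\Sigma$, then $\varphi_0(s)=s-k(0)+k(s)$ would tend to $+\infty$, forcing $W(z)\ge1$. So it meets $\Sigma$ for a first time $S$, and the inequality persists at $S$ by lower semicontinuity. ∎

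*Proof of Theorem 3.4.* By Proposition 2.5, $\mathcal V=\mathcal V_*$ is l.s.c. It has the stated properties by Theorem 3.2 and (6). If $W$ has them too, then $W\ge\mathcal V$ by Lemma 3.7(i) and Proposition 2.5, while $W\le\mathcal V$ by Proposition 3.6. ∎

It remains to prove the two propositions. For the first we adapt the classical device of mollifying a Lipschitz subsolution. Here the mollification can act only on the variables $(x,k)$.

*Proof of Proposition 3.5.* Fix $z_0=(x_0,u_0,k_0)\in Z$, and let either $\tau=0$ or $0<\tau<T_*(z_0)$. It suffices to prove that $W(z_0)\ge1-e^{-\tau}$.

*Step 1: a Lipschitz subsolution.* Put
$$\rho^+(z):=|x-x_0|+d(u,u_0)+(k-k_0)^+.$$
Since $T$ is nonincreasing in $k$, there is $r_0\in\,]0,1]$ such that $T(z)\ge\tau$ whenever $z\in Z$ and $\rho^+(z)\le r_0$. Let $N:=(\tau+1)/r_0$. For $z\in\mathbb R^n\times U\times[-2,+\infty[$ define

$$\Theta(z):=\min\Big\{\tau,\ \inf\big[N\rho^+(\zeta(0))+\varphi_0(S)\big]\Big\},\qquad \Lambda(z):=1-e^{\Theta(z)-\tau},$$

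where the infimum is over all processes, admissible or not, with $\zeta(S)=z$.

We have $\Lambda\ge0$ and $\Lambda(z_0)=1-e^{-\tau}$, and $\Lambda$ is nonincreasing in $k$. A process that ends in $\Sigma$ has either $\rho^+(\zeta(0))>r_0$ or duration at least $\tau$. Hence $\Lambda=0$ on $\Sigma$.

Only processes with $\rho^+(\zeta(0))\le1$ and duration at most $\tau$ affect $\Theta$, and their variation is at most $k_0+3$. By Lemma 2.3(ii), $\Lambda$ vanishes outside a bounded set and is $\rho$-Lipschitz.

By concatenation, $\Theta(\zeta(S))\le\Theta(\zeta(0))+\varphi_0(S)$ along every process with $k(S)\ge-2$. Let $k\ge-1$, $v\in V$, $h\in[0,1]$ and $\ell:=d(u,a)\le1$. Using a process with constant $\varphi$, and then Lemma 2.3(i), we deduce

$$\begin{aligned}\Lambda(x+hf(x,u,v),u,k)&\ge\Lambda(z)-h(1-\Lambda(z))-Ch^2,\\ \Lambda(x+G(x,u,v)(a-u),a,k-\ell)&\ge\Lambda(z)-C\ell^2 .\end{aligned}\tag{10}$$

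The constant does not depend on $z$, because both inequalities are trivial where $\Lambda(z)=0$.

*Step 2: mollification.* For $\eta\in\,]0,1[$, let $\Lambda_\eta$ be the convolution of $\Lambda$, in the variables $(x,k)$, with a smooth probability density supported in the ball of radius $\eta$. For $k>-1$, the function $\Lambda_\eta$ is $\rho$-Lipschitz, and its derivatives in $(x,k)$ exist and are $\rho$-continuous. Also $\Lambda_\eta\to\Lambda$ uniformly on $Z$.

Since $f$ and $G$ are Lipschitz on bounded sets, averaging (10) shows that $\Lambda_\eta$ satisfies (10) on $Z$, with the errors $Ch^2$ and $C\ell^2$ replaced by $Ch(h+\eta)$ and $C\ell(\ell+\eta)$. The new constant $C$ does not depend on $\eta$.

Fix $z\in Z$ and set
$$\pi_x:=\partial_x\Lambda_\eta(z),\qquad \pi_k:=\partial_k\Lambda_\eta(z)\le0,\qquad \vartheta:=\Lambda_\eta(x,\cdot,k).$$
By the continuity of the derivatives, $(\pi_x,\vartheta,\pi_k)\in\partial\Lambda_\eta(z)$. Write the second averaged inequality at the point $(x,u'',k)$ with $a=u'$, and expand in $(x,k)$. As $u',u''\to u$ we find, uniformly in $v$,
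$$\vartheta(u'')-\vartheta(u')+\pi_x\cdot G(x,u,v)(u''-u')\le\big(-\pi_k+C\eta+o(1)\big)\,d(u',u'').$$
Letting also $h\to0$ in the first averaged inequality, we conclude that

$$H_1(z,\Lambda_\eta(z),\pi_x)\le C\eta,\qquad \pi_k+\sigma^\sharp(z,\pi_x,\vartheta)\le C\eta.\tag{11}$$

*Step 3: comparison.* Suppose that $W(z_0)\le\Lambda(z_0)-4\kappa$ for some $\kappa>0$. Set
$$\beta(z):=\tfrac12\log(1+|x|^2+|u|^2)+(2M+3)k,$$
so that $|\beta_x|(|f|+|G|)\le2M$ and $|\beta_u|\le1$. Choose $\varepsilon>0$ with $\varepsilon\beta(z_0)\le\kappa$ and $(2M+1)\varepsilon\le\kappa$. Then choose $\eta$ with $C\eta<\varepsilon$ and $|\Lambda_\eta-\Lambda|\le\kappa$ on $Z$.

Lemma 2.1 applies to $J:=W-\Lambda_\eta+\varepsilon\beta$. It gives a point $\bar z\in Z$ with $J(\bar z)\le-2\kappa$ which minimizes $J+\varepsilon d(\cdot,\bar u)$. In particular $W(\bar z)\le\Lambda(\bar z)-\kappa$, so $\bar z\notin\Sigma$. With $(\pi_x,\vartheta,\pi_k)$ computed at $\bar z$, minimality shows that $\partial W(\bar z)$ contains the triple

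$$p_x=\pi_x-\varepsilon\beta_x(\bar z),\qquad \theta(u)=\vartheta(u)-\varepsilon\beta_u(\bar z)\cdot u-\varepsilon d(u,\bar u),\qquad p_k=\pi_k-(2M+3)\varepsilon.$$

By (11),

$$H_1(\bar z,W(\bar z),p_x)\le C\eta-2\kappa+2M\varepsilon<0,$$

$$p_k+\sigma^\sharp(\bar z,p_x,\theta)\le C\eta-(2M+3)\varepsilon+(2M+2)\varepsilon<0.$$

This contradicts $H^\sharp\ge0$. ∎

For the second proposition, we first show that (B) allows a short backward step to any prescribed nearby point of $U$, with a quadratic error.

**Lemma 3.8.** *Let $W$ be bounded, $\rho$-l.s.c. and satisfy (B). For every $R$ there are $\delta_R,C>0$ with the following property. Let $z\in Z$ with $|(x,u)|\le R$, and let $v\in V$, $t\ge0$, $a\in U$ be such that $\delta:=t+d(u,a)\le\delta_R$. Then there is $(\bar x,\bar k)\in\mathbb R^n\times\mathbb R_+$ with*

$$|\bar x-x+tf(x,u,v)-G(x,u,v)(a-u)|+|\bar k-k-d(u,a)|\le C\delta^2,\tag{12}$$

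$$W(\bar x,a,\bar k)\le1-e^{-t}(1-W(z)).\tag{13}$$

*Proof.* We may assume $\delta>0$. Put $r:=W(z)$, $f_0:=f(x,u,v)$, $G_0:=G(x,u,v)$ and $\mu:=A\delta^3$, where $A\ge1$ will be chosen depending only on $R$ and the data. Set $\delta_R:=1/\sqrt{2A}$. For $t'\le t$ and $z'\in Z$ with $d(u',a)<+\infty$, let

$$X:=x'-x+t'f_0-G_0(u'-u),\qquad Y:=k'+d(u',a)-k-d(u,a),\qquad \widehat W:=1-e^{t'}(1-W(z')).$$

For an integer $j\ge1$, define

$$J(z',t'):=\mu\delta\,e^{j(\widehat W-r)}+|X|^2+Y^2+\mu\big(d(u',a)+t-t'\big).$$

We have $J(z,0)=2\mu\delta$, and the sublevel sets of $J$ are bounded. By Lemma 2.1 there is a point $(\bar z,\bar t)$ with $J(\bar z,\bar t)\le2\mu\delta$ which minimizes $J+\frac\mu2d(\cdot,\bar u)$. From now on $X$, $Y$ and $\widehat W$ are evaluated at this point. All terms of $J$ are nonnegative, so

$$\widehat W\le r+\frac{\log2}{j},\qquad |X|,|Y|\le\sqrt{2A}\,\delta^2\le\delta,\qquad d(\bar u,a)+t-\bar t\le2\delta.\tag{14}$$

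It follows that $|\bar t|\le2\delta$, $|\bar u-u|\le3\delta$ and $|\bar x-x|\le(1+3M(1+R))\delta$. Write $\bar f,\bar G$ for $f,G$ at $(\bar x,\bar u,v)$. Then $|\bar f-f_0|+|\bar G-G_0|\le L\delta$, where $L$ depends on $R$ but not on $A$. We fix $A>32L^2$, so that

$$2|X|\big(|\bar f-f_0|+|\bar G-G_0|\big)\le2\sqrt{2A}\,L\delta^3<\mu/2.\tag{15}$$

For $t'=\bar t$, the first term of $J$ is a smooth increasing function of $W(z')$, whose derivative at $W(\bar z)$ is
$$c:=j\mu\delta\,e^{j(\widehat W-r)}e^{\bar t}>0.$$
The remaining terms are $\rho$-Lipschitz near $\bar z$. Inverting this function and expanding to first order, we deduce from minimality that $(p_x,\theta,p_k)\in\partial W(\bar z)$, where

$$c\,p_x=-2X,\qquad c\,p_k=-2Y,\qquad c\,\theta(u')=2G_0^\top X\cdot u'-(2Y+\mu)\,d(u',a)-\tfrac\mu2\,d(u',\bar u).\tag{16}$$

This triple has the form required in (B).

Suppose that $\bar u\ne a$. Then (8) gives $\mu/2\le2|(G_0-\bar G)^\top X|$, against (15).

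Suppose that $\bar t<t$. Then $\partial J/\partial t'=0$ at $(\bar z,\bar t)$, that is, $c\,(W(\bar z)-1)=\mu-2X\cdot f_0$. The inequality $H_1\le0$ now gives $\mu+2X\cdot(\bar f-f_0)\le0$, again against (15).

Therefore $\bar u=a$ and $\bar t=t$. By (14), the pair $(\bar x,\bar k)$ satisfies (12), and it satisfies (13) up to an error $(\log2)/j$. Let $j\to\infty$ along a subsequence for which $(\bar x,\bar k)$ converges. The lower semicontinuity of $W(\cdot,a,\cdot)$ concludes the proof. ∎

*Proof of Proposition 3.6.* Consider a normalized admissible process and set
$$r(s):=1-e^{\varphi_0(s)-\varphi_0(S)}\big(1-W(\zeta(S))\big).$$
For $u\in U$, the set
$$E_u:=\{(x,k,r)\in\mathbb R^n\times\mathbb R_+\times\mathbb R:\ W(x,u,k)\le r\}$$
is closed. Let $\Delta(s)$ be the distance of $(\xi,k,r)(s)$ from $E_{\varphi(s)}$ in the norm $|x|+|k|+|r|$. Then $\Delta(S)=0$, and we have to show that $\Delta(0)=0$. Since $\Delta(s)\le|W(\zeta(s))-r(s)|$, the function $\Delta$ is bounded, and all nearest points lie in a fixed bounded set.

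Let $(\tilde x,\tilde k,\tilde r)\in E_{\varphi(s)}$ be a nearest point. Apply Lemma 3.8 at $(\tilde x,\varphi(s),\tilde k)$ with
$$v=\psi(s),\qquad a=\varphi(s-h),\qquad t=\varphi_0(s)-\varphi_0(s-h).$$
Here $\delta\le h$, so this is possible for all $h\le s$ below a threshold independent of $s$. By (13), the point $(\bar x,\bar k,1-e^{-t}(1-\tilde r))$ belongs to $E_{\varphi(s-h)}$. Since $r(s-h)=1-e^{-t}(1-r(s))$, estimate (12) yields

$$\Delta(s-h)\le(1+Ch)\Delta(s)+Ch^2+e_1(s,h)+e_2(s,h),\tag{17}$$

where

$$e_1:=\big|\xi(s)-\xi(s-h)-t\,f(\xi(s),\varphi(s),v)-G(\xi(s),\varphi(s),v)\big(\varphi(s)-\varphi(s-h)\big)\big|,\tag{18}$$

$$e_2:=k(s-h)-k(s)-d(\varphi(s),\varphi(s-h)).\tag{19}$$

Both errors are $O(h)$, uniformly in $s$. They are $o(h)$ at every $s$ where the process is differentiable and satisfies (3). For $e_2$ this follows from

$$|\varphi(s)-\varphi(s-h)|\le d(\varphi(s),\varphi(s-h))\le k(s-h)-k(s).\tag{20}$$

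Put $\tilde\Delta(s):=\Delta(S-s)$. By (17), $\tilde\Delta(s)-C's$ is nonincreasing for some $C'$, and $\tilde\Delta'\le C\tilde\Delta$ a.e. The increment of a nonincreasing function is at most the integral of its derivative. Hence
$$\tilde\Delta(s)\le\int_0^s\tilde\Delta'\le C\int_0^s\tilde\Delta,$$
and Gronwall's lemma gives $\tilde\Delta\equiv0$. ∎

## 4. The Euclidean boundary value problem

### 4.1. A necessary and sufficient condition

The boundary value problem of [20, (53)] is

$$\begin{cases}H\ge0&\text{in }Z\setminus\Sigma,\\ -H\ge0&\text{in }Z^\circ,\\ W=0&\text{on }\Sigma,\\ W(z)=\liminf_{Z^\circ\ni z'\to z}W(z')&\text{for all }z\in Z,\end{cases}\tag{21}$$

with both inequalities in the viscosity sense. For $u,u'\in D$, let $d_D(u,u')$ be the infimum of the lengths of the curves *in $D$* that join them. We consider two conditions on $U$.

**(U1)** $D$ is dense in $U$, and $d_D=d$ on $D\times D$.

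**(U2)** If $u_j\to u$ in $U$, then $d(u_j,u)\to0$.

Under (U2), $\mathcal V_*$ is the usual l.s.c. envelope of $\mathcal V$.

**Theorem 4.1.** *Let $U$ be nonempty and closed.*

(i) *Assume (U1), (U2). Then, for all $f$, $G$, $V$, $\mathcal S$ satisfying (H0), $\mathcal V_*$ is the unique bounded, l.s.c. solution of (21). If (H1) also holds, this solution is $\mathcal V$.*

(ii) *Conversely, let $f\equiv0$ and $G\equiv0$, so that (H1) holds. Assume that $\mathcal V$ is the unique bounded, l.s.c. solution of (21) for every target $\{0\}\times B$, with $B\subset U$ nonempty and compact. Then (U1), (U2) hold.*

A closed convex set satisfies (U1) and (U2), because $D$ is convex and dense and both distances are Euclidean. Thus part (i) contains [20, Thms. 5.1, 5.2], without transversality and without compactness of $\partial\mathcal S$.

The next result covers all sets which are locally, in suitable orthogonal coordinates, epigraphs of continuous functions. In particular, cusps are allowed.

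**Proposition 4.2.** *Assume that every $b\in U$ has a neighborhood $O_b$ and a vector $e_b\in\operatorname{vec}(U)$ such that $u+se_b\in D$ for all $u\in U\cap O_b$ and $s\in\,]0,1]$. Then (U1), (U2) hold.*

*Proof.* Clearly $D$ is dense. Fix $b$ and $s$. If $u\in U$ is close to $b$, the polygonal line with vertices $u$, $u+se_b$, $b+se_b$ lies in $D$, except possibly for $u$. Its length is $s|e_b|+|u-b|$. Since $s$ is arbitrary, this proves (U2). It also shows that

$$d_D(u,u')\to0\quad\text{as }u,u'\in D\text{ tend to the same point of }U.\tag{22}$$

Now take a rectifiable curve in $U$ with endpoints in $D$. Split it into finitely many arcs, each contained in some $O_b$, and translate each arc by the corresponding vector $se_b$. By (22), the translated arcs can be linked in $D$, to one another and to the two endpoints, with an additional length that tends to zero with $s$. Hence $d_D=d$ on $D\times D$. ∎

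### 4.2. Proof of Theorem 4.1

**Lemma 4.3.** *Assume (U1), (U2). Let $\varphi:[0,S]\to U$ be Lipschitz, $S>0$, and let $u_j\in D$ converge to $\varphi(S)$. Then, for large $j$, there are equi-Lipschitz curves $\varphi_j:[0,S]\to D$ such that $\varphi_j(S)=u_j$, $\varphi_j\to\varphi$ uniformly and $\varphi_j'\to\varphi'$ in $L^2$.*

*Proof.* By (U2) there are integers $N=N_j\to\infty$ with $d(u_j,\varphi(S))\le N^{-2}$. Put $s_i:=iS/N$ and $a_N:=u_j$. For $i<N$, choose $a_i\in D$ with $d(a_i,\varphi(s_i))\le N^{-2}$. By (U1), the points $a_{i-1}$ and $a_i$ are joined in $D$ by a curve of length at most $\int_{s_{i-1}}^{s_i}|\varphi'|+3N^{-2}$. Let $\varphi_j$ run through this curve at constant speed on $[s_{i-1},s_i]$.

The $\varphi_j$ are equi-Lipschitz and converge uniformly to $\varphi$, so $\varphi_j'\rightharpoonup\varphi'$ in $L^2$. By Jensen's inequality,
$$\|\varphi_j'\|_{L^2}\le\|\varphi'\|_{L^2}+\frac{3}{N\sqrt S}.$$
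Hence the convergence is strong. ∎

*Proof of Theorem 4.1(i).*

*Step 1: $\mathcal V_*$ is a solution.* It is l.s.c. by (U2). The first three conditions in (21) follow from Theorem 3.2 and (6). Given $z\in Z$, choose $u_j\in D$ with $\ell_j:=d(u,u_j)\to0$. By Lemma 2.3(i), (4) and monotonicity in $k$, there are $x_j\to x$ such that
$$\mathcal V_*(x_j,u_j,k+\ell_j+1/j)\le\mathcal V_*(z).$$
Together with lower semicontinuity, this gives the fourth condition.

Let now $W$ be any bounded, l.s.c. solution of (21).

*Step 2: $W\le\mathcal V_*$.* Consider a process from $z\notin\Sigma$ to $\Sigma$. By the last two conditions in (21), there are points $z_j=(x_j,u_j,k_j)\in Z^\circ$ with $z_j\to\zeta(S)$ and $W(z_j)\to0$. They need not belong to $\Sigma$.

Take $\varphi_j$ from Lemma 4.3 and solve (3) backward from $z_j$ with the controls $(\varphi_0,\varphi_j,\psi)$. The resulting processes lie in $Z^\circ$, and $\zeta_j(0)\to z$ by Gronwall's lemma. By Lemma 3.7(ii),
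$$W(z)\le\liminf_jW(\zeta_j(0))\le1-e^{-\varphi_0(S)}.$$
Thus $W\le\mathcal V$, and so $W\le\mathcal V_*$.

*Step 3: $W\ge\mathcal V_*$.* By Lemma 3.7(i), it suffices to prove that $T_*(z)\le\varphi_0(S)$ for every relaxed process from $z\notin\Sigma$ to $\Sigma$. By Carathéodory's theorem and Filippov's lemma, such a process is generated by finitely many measurable controls $(w_0^i,w^i,v^i)$ with measurable weights $\lambda_i\ge0$, $\sum_i\lambda_i=1$. Replace $k$ by the function $k(0)-\int_0^s\sum_i\lambda_i|w^i|$, which is not smaller. The final point $\zeta(S)$ remains in $\Sigma$.

Take curves $\varphi_j$ from Lemma 4.3, for any sequence $u_j\in D$ converging to $\varphi(S)$. Replace each $w^i$ by $w^i+\varphi_j'-\varphi'$ and start from $(x,\varphi_j(0),k)$. This gives trajectories of the convexification of the system

$$\xi'=fw_0+Gw,\qquad\varphi'=w,\qquad k'=-|w|,\qquad\varphi_0'=w_0,\tag{23}$$

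with $v\in V$, $w_0\in[0,1]$ and $w$ in a fixed closed ball of $\operatorname{vec}(U)$. Their $u$-components are the curves $\varphi_j$, and they converge uniformly to $(\zeta,\varphi_0)$.

By the Filippov–Ważewski theorem, each of them is a uniform limit of trajectories of (23). Since $\varphi_j([0,S])$ is a compact subset of $D$, sufficiently close approximations have their $u$-component in $D$, and hence are processes. We thus obtain processes whose initial points, final points and durations converge to $z$, $\zeta(S)$ and $\varphi_0(S)$, respectively. By (U2), the points converge for $\rho$ as well.

Lemma 2.3(ii) lets us modify these processes so that they end exactly at $\zeta(S)$, while their initial points still $\rho$-converge to $z$. They are then admissible, and $T_*(z)\le\varphi_0(S)$ follows. The last assertion of (i) is Proposition 2.5. ∎

*Proof of Theorem 4.1(ii).* For the target $\{0\}\times B$, we have $\mathcal V=0$ on $\{x=0,\ k\ge d(u,B)\}$ and $\mathcal V=1$ elsewhere. The Hamiltonian is $H=\max\{r-1,\ p_k+|Pp_u|\}$.

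*Step 1.* Take $B=\{b\}$. The last condition in (21), at $z=(0,b,0)$, shows that

$$\text{for every }b\in U\text{ there are }a_j\in D\text{ with }d(a_j,b)\to0.\tag{24}$$

In particular, $D$ is dense in $U$.

*Step 2.* Let $A\subset D$ be nonempty and bounded, and let $B$ be its Euclidean closure. We claim that

$$d_D(u,A)=d(u,B)\qquad\text{for all }u\in D.\tag{25}$$

For $u\in U$, define $\omega(u):=\liminf_{D\ni u'\to u}d_D(u',A)$. This function is l.s.c. and vanishes on $B$. On $D$ it equals $d_D(\cdot,A)$, which on every ball of $\operatorname{aff}(U)$ contained in $D$ is either $1$-Lipschitz or identically $+\infty$. Let
$$Q:=\{z\in Z:\ x=0,\ k\ge\omega(u)\},\qquad W:=1-\chi_Q .$$
We show that the l.s.c. function $W$ solves (21) for the target $\{0\}\times B$.

Clearly $W=0$ on $\Sigma$. Near a point outside $Q$ we have $W\equiv1$. At such a point $H\ge0$, with equality if the point is in $Z^\circ$, and the last condition holds because $D$ is dense.

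Let $z\in Q$, and choose $u_j\in D$ with $u_j\to u$ and $d_D(u_j,A)\to\omega(u)$. The points
$$\big(0,\ u_j,\ \max\{k,\omega(u_j)\}+1/j\big)$$
belong to $Q\cap Z^\circ$ and converge to $z$. This gives the last condition at $z$. Now let $p\in D^-W(z)$.

If $z\in Z^\circ$, then $(0,u+sw,k+s)\in Q$ for all small $s>0$ and all $w\in\operatorname{vec}(U)$ with $|w|\le1$. Hence $p_k+|Pp_u|\le0$, and so $H\le0$.

If $z\notin\Sigma$, then $0<\omega(u)\le k$. Take unit speed curves in $D$ from $u_j$ to $A$ whose lengths tend to $\omega(u)$. On $[0,\omega(u)/2]$, a subsequence converges to a $1$-Lipschitz curve $\gamma$ in $U$ with $\gamma(0)=u$ and $\omega(\gamma(s))\le\omega(u)-s$. Thus $(0,\gamma(s),k-s)\in Q$, and
$$p_u\cdot(\gamma(s)-u)-p_ks\le o(s).$$
It follows that $p_k+|Pp_u|\ge0$, and so $H\ge0$.

Therefore $W$ solves (21). By uniqueness $W=\mathcal V$, which proves (25).

*Step 3.* Taking $A=\{a\}$ in (25) gives $d_D=d$ on $D\times D$, so (U1) holds.

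Suppose that (U2) fails. By (24), we can then find $c>0$, $b\in U$ and points $u_j\in D$ with $u_j\to b$ and $d(u_j,b)\ge c$ for all $j$. Let $A:=\{u_j:j\ge1\}$, so that $b\in B$. Again by (24), there is $a\in D$ with $d(a,b)<c/2$. Then (25) gives $d_D(a,A)\le d(a,b)<c/2$. Hence $d(a,u_j)<c/2$ for some $j$, and so $d(u_j,b)<c$. This contradiction proves (U2). ∎
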